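# Limiting Optimal AMG Convergence Factors for Kaczmarz Relaxation on Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized optimal algebraic multigrid (AMG) theory of Ali et al. expresses the two-grid convergence factor through the $(n_c+1)$st largest eigenvalue, in modulus, of the relaxation error propagator. We determine the limit of this factor as $n\to\infty$ and $n_c/n\to\gamma\in(0,1)$, for cyclic Kaczmarz relaxation with fixed parameter $\omega\in(0,2)$ on real $n\times n$ random matrices. The entries are independent and are nonzero with probability $p\ge n^{\delta-1/2}$, for some $\delta>0$. The nonzero values follow a fixed law with bounded density and finite fourth moment, which must be centered unless $p\le n^{-\delta}$. We prove that the eigenvalue distribution of the Kaczmarz propagator converges to an explicit law depending only on $\omega$. Hence the two-grid factor converges to a universal function $\rho_\omega(\gamma)$. For $\omega=1$, the support of the law is bounded by the exponential of a cycloid, and $\rho_1(\gamma)\le e^{\cos\pi\gamma-1}$, with equality up to $O(\gamma^4)$. As $\gamma\to0$, the gap $1-\rho_\omega(\gamma)$ has order $\gamma^2$ for each fixed $\omega$, and order $\gamma^{3/2}$ for the best $\omega$.

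## 1. Introduction

AMG solves a linear system $A\mathbf x=\mathbf b$ by alternating a cheap relaxation with a correction from a smaller problem. With relaxation operator $M$, interpolation $P$, restriction $R$ and $n_c$ coarse variables, the two-grid error transfer operator is
$$E_{TG}(P,R)=(I-P(RAP)^{-1}RA)(I-M^{-1}A).$$
For Hermitian positive definite problems, the best interpolation is spanned by eigenvectors of the pencil formed by $A$ and the symmetrized relaxation [2]. Ali et al. [1] extended this construction to nonsymmetric problems and obtained the convergence factor $|1-\lambda_{n_c+1}|$, where the $\lambda_i$ are suitably ordered eigenvalues of $(A,M)$. Optimality in norm was subsequently established in [3, 4].

Kaczmarz is the principal relaxation in [1], and one experiment there plots $|1-\lambda_{n_c+1}|$ against $n_c$ for a sparse random matrix. We ask what such a curve is for large $n$. Does it have a deterministic limit, does the limit depend on the sparsity or on the entries, and how much can a relaxation parameter improve it? When $n_c$ is proportional to $n$, the relevant eigenvalue lies in the bulk of the spectrum of a nonnormal matrix. Neither the spectral radius nor the singular values determine it.

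Several works treat related objects. Hansen and Hochstenbach [5] study the near-zero eigenvalues and the spectral radius of the Kaczmarz propagator. De Sa et al. [6] analyze a sweep with Gaussian rows through its $S$-transform. Lee [7] finds the limiting singular values of products of Haar matrices and corank-one projections, and Kabluchko [8] considers products of random reflections, the unitary case $\omega=2$. For nonnormal products, Driver et al. [10] prove convergence of the eigenvalue distribution for a fixed number of factors $I+A_j$ with bi-invariant $A_j$. We know of no published determination of the limiting eigenvalue distribution of the Kaczmarz propagator, even for Gaussian $A$.

We find this distribution for the random matrices of Hypothesis 2.1 and every fixed $\omega\in(0,2)$ (Theorem 5.1). The two-grid factor then tends in probability to a function $\rho_\omega(\gamma)$ of $\gamma=\lim n_c/n$ that is the same for all these matrices (Corollary 5.2). As $\gamma\to0$,
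$$\rho_1(\gamma)=e^{\cos\pi\gamma-1}+O(\gamma^4),\qquad 1-\inf_{0<\omega<2}\rho_\omega(\gamma)\sim c_*\gamma^{3/2},$$
with an explicit constant $c_*$ (Corollaries 5.3 and 5.4).

The proof uses Girko's reduction to regularized log-determinants [11] and the Hamilton–Jacobi approach of Driver, Hall and Kemp [9]. We solve the equation arising here by a min–max formula. We then compare the finite-$n$ determinant with this solution directly, in the spirit of [12]. The regularization is removed by following the determinant over the last rows of the sweep; a different row-by-row argument appears in [13].

Section 2 describes the relaxation and the random matrices, and Section 3 reviews the two-grid identity. Section 4 computes the limiting log-determinant. Section 5 contains the main results, Section 6 evaluates them in an example, and Section 7 concludes.

## 2. Kaczmarz relaxation in product form

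Let $\widetilde D$ and $\widetilde L$ be the diagonal and strictly lower triangular parts of $AA^T$. Kaczmarz relaxation with parameter $\omega\in(0,2)$ has $M=(\omega^{-1}\widetilde D+\widetilde L)A^{-T}$; see [5, §2]. If $a_j^T$ is the $j$th row of $A$ scaled to unit length, then $I-M^{-1}A=K_n$, where
$$K_0=I,\qquad K_j=(I-\omega a_ja_j^T)K_{j-1}.$$
In particular $\|K_j\|\le1$. Throughout,
$$\beta=\frac{2-\omega}{\omega}\in(0,\infty),\qquad z=re^{i\theta},\qquad \tau=\frac1n\operatorname{tr}.$$
Singular values $\sigma_i$ are in decreasing order, and $x^\pm=\max(\pm x,0)$. The constants $c,C>0$ do not depend on $n$, which is taken large.

**Hypothesis 2.1.** The entries of $A\in\mathbb R^{n\times n}$ are independent. Each is zero with probability $1-p$, and is otherwise a copy of a fixed random variable $\xi$ with bounded density and finite fourth moment. For some fixed $\delta\in(0,\frac12]$, we have $p\ge n^{\delta-1/2}$, and either $\mathbb E\xi=0$ or $p\le n^{-\delta}$.

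This includes dense Gaussian matrices. It also includes sparse matrices with nonzeros uniform on $[0,1]$ and density $n^{-\alpha}$, $0<\alpha<\frac12$. With probability tending to one, the sparsity pattern contains a permutation [14], and $A$ is then almost surely nonsingular. For a zero row we set $a_j=e_1$.

The hypothesis enters the analysis through two estimates for quadratic forms.

**Lemma 2.2.** *Let $a=a_1$, and let $B\in\mathbb C^{n\times n}$ be deterministic.*

*(i) $\mathbb E|a^TBa-\tau B|\le Cn^{-\delta/2}\|B\|$.*

*(ii) Suppose $B=B^T$ is nonsingular. Put $\ell_i=\log\sigma_i(B)$ and $m=\lceil n/2\rceil$, and let $k$ be an integer with $p^{-2}\le k\le m$. There is an event $\mathcal G$ of probability at least $1-e^{-np^2/8}$ such that*
$$\mathbb E\big[1_{\mathcal G}\log|a^TBa|\big]\ge\frac ck\sum_{i\le k}\ell_i^+-\ell_m^--C\log n.$$

*Proof.* (i) Scale so that $\mathbb E\xi^2=1$, and let $x$ be the row divided by $\sqrt{np}$. Then $\|\mathbb Ex\|^2\le Cn^{-\delta}$. The entries of $x_0=x-\mathbb Ex$ are independent, with variance $(1+O(n^{-\delta}))/n$ and fourth moment $O(1/(n^2p))$. Hence $\operatorname{Var}(x_0^TBx_0)\le C\|B\|^2/(np)$, which gives the estimate for $x$ in place of $a$. Now use $|a^TBa-x^TBx|\le\|B\|\,|1-x^Tx|$.

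(ii) For every $\lambda\in\mathbb C$,
$$\mathbb E\log|\xi-\lambda|\ge\log^+|\lambda|-C.$$
For $|\lambda|\le1$ this follows from the bounded density. For $|\lambda|>1$ it follows from $\mathbb P(|\xi-\lambda|<t|\lambda|)\le C\min(t|\lambda|,|\lambda|^{-1})\le C\sqrt t$, valid for $t\le\frac12$. By factorization, a polynomial $q$ of degree at most two satisfies $\mathbb E\log|q(\xi)|\ge\log|q_l|-C$ for each of its coefficients $q_l$.

Let $T$ be the support of the row, and put $Z=\log(2n\max_{l,l'\in T}|B_{ll'}|)$. Apply the polynomial bound to the unnormalized quadratic form, in one variable if the maximum is on the diagonal and in two variables successively otherwise. By Jensen's inequality, normalization costs at most $C\log n$. Thus
$$\mathbb E\big[\log|a^TBa|\;\big|\;T\big]\ge Z-C\log n.$$

Delete from $B$ all entries of modulus less than $\sigma_i(B)/(2n)$. The remaining matrix has rank at least $i$. Choose a maximal family of disjoint index sets $\{l,l'\}$, with $l=l'$ allowed, for which $B_{ll'}$ remains. If it has $h$ members, the remaining entries are covered by $2h$ rows and $2h$ columns, so $4h\ge i$. The members lie in $T$ independently, each with probability at least $p^2$. Therefore
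$$\mathbb P(Z\ge\ell_i)\ge1-e^{-ip^2/4}\ge c\min(1,i/k).$$
With $\mathcal G=\{Z\ge\ell_m\}$, we obtain
$$\mathbb E[1_{\mathcal G}Z]\ge\ell_m\mathbb P(\mathcal G)+c\sum_{i<m}\min(1,i/k)(\ell_i-\ell_{i+1})=\frac ck\sum_{i\le k}\ell_i+(\mathbb P(\mathcal G)-c)\ell_m.$$
Since $\mathbb P(\mathcal G)\ge c$ and $\ell_i\ge\ell_i^+-\ell_m^-$, the claim follows. ∎

## 3. Optimal two-grid theory review

Order the eigenvalues $z_i=1-\lambda_i$ of $K_n$ so that $|z_1|\ge\dots\ge|z_n|$. The optimal transfer operators $P_\sharp$ and $R_\sharp$ of [1] are built from the right and left eigenvectors of $(A,M)$ for $\lambda_1,\dots,\lambda_{n_c}$, and may be complex. For diagonalizable $M^{-1}A$, [1, Corollary 5.2] states that
$$\rho(E_{TG}(P_\sharp,R_\sharp))=|z_{n_c+1}|.\tag{3.1}$$
This is the least spectral radius among transfer operators spanned by eigenvectors. By [3, Theorems 3.3 and 3.5], it is also the least norm of $E_{TG}$ over all $P$ and $R$, in any inner product that makes the right eigenvectors orthogonal. We use the word "optimal" in these two senses.

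Identity (3.1) itself does not need diagonalizability. Let $\operatorname{range}(P_\sharp)$ be an invariant subspace of $K_n$ for $z_1,\dots,z_{n_c}$, and let $R_\sharp AP_\sharp$ be nonsingular. Then $E_{TG}$ vanishes on this subspace and induces the same map as $K_n$ on the quotient. We adopt this definition when $K_n$ is defective.

## 4. Log-determinants of the Kaczmarz propagator

For $\eta\ge0$, define
$$X_j=K_j-z,\qquad L_j(z,\eta)=\frac1n\log\det(X_j^*X_j+\eta^2).$$
The eigenvalue distribution of $K_n$ is $\frac1{4\pi}\Delta L_n(\cdot,0)$. With $t=j/n$, the limit of $L_j$ will solve
$$S_t=\log(\omega^2\mathcal H[S]),\qquad S|_{t=0}=\log(|1-z|^2+\eta^2),\tag{4.1}$$
where
$$\mathcal H[S]=\Big|zS_z+\frac{\beta-1}2\Big|^2+\frac{\beta\eta}2S_\eta+\frac{r^2}4S_\eta^2.$$
Subscripts that name variables denote partial derivatives, and $zS_z=\frac12(rS_r-iS_\theta)$.

### 4.1. An explicit solution

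For $s>0$, $D\ge0$ and $\theta\in\mathbb R$, define the Hopf–Lax type function
$$\phi(s,D,\theta)=\max_{w\in\mathbb C}\Big\{\log|2\sinh(w/2)|^2-\frac{|w-D-i\theta|^2}s\Big\}.$$

**Lemma 4.1.** *There is exactly one $\zeta=\zeta(s,D,\theta)=\kappa-ib$, with $\kappa,b$ real, such that*
$$\zeta=\frac12\coth\frac{D+i\theta+s\bar\zeta}2,\qquad\kappa\ge0,\qquad s\,|\zeta^2-\tfrac14|\le1.\tag{4.2}$$
*It is continuous in $(s,D,\theta)$. Any solution of the first equation with $\kappa>0$ is this one; at such a solution the last inequality is strict and $\zeta$ is real analytic. If $D>0$, then $\kappa>0$ and $(\phi_s,\phi_D,\phi_\theta)=(|\zeta|^2,2\kappa,2b)$.*

*Proof.* The reflection $w\mapsto-\bar w$ shows that some maximizer has $\operatorname{Re}w\ge0$. Write it as $w=D+i\theta+s\bar\zeta$. The first- and second-order conditions for a maximum give (4.2).

The right side of the first equation is a non-injective antiholomorphic self-map of the right half-plane. Its second iterate is holomorphic, with derivative $s^2|\zeta^2-\frac14|^2$ at any solution. By the Denjoy–Wolff theorem [15, Ch. 5], a holomorphic self-map that is not an automorphism has exactly one fixed point, in the interior or on the boundary, with derivative of modulus at most one. At an interior fixed point the modulus is less than one.

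This proves uniqueness and strictness. Continuity follows from uniqueness and the local boundedness of maximizers, and analyticity from the implicit function theorem. If $D>0$, the right side has positive real part, so $\kappa>0$. The derivatives of $\phi$ follow by differentiating at the maximizer. ∎

Put $g=(\zeta^2-\frac14)^{-1}$. Where $\kappa>0$ we have $|g|>s$, and differentiating (4.2) gives
$$d\zeta=\frac{s\bar\chi-\bar g\chi}{|g|^2-s^2},\qquad\chi=\bar\zeta\,ds+dD+i\,d\theta.\tag{4.3}$$

Let $\mathcal O=\{(z,\eta):z\ne0,\ \eta\ge0\}\setminus\{(1,0)\}$. On $\mathcal O$, define $D=D(s,r,\eta)\ge0$, $\Phi$ and $S$ by
$$\cosh D=\frac{e^{-\beta s/2}+e^{\beta s/2}(r^2+\eta^2)}{2r},\qquad\Phi(s,z,\eta)=\log r+\phi(s,D,\theta)+\frac{\beta^2s}4,$$
$$S(t,z,\eta)=\min_{s>0}\Big\{\Phi(s,z,\eta)+t\log\frac{\omega^2t}s-t\Big\}.\tag{4.4}$$

**Lemma 4.2.** *(i) The minimizer $s_*$ in (4.4) is unique. Both $s_*$ and $S$ are continuous on $(0,1]\times\mathcal O$.*

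*(ii) For $\eta>0$, the function $S$ is smooth for $t>0$, is continuous at $t=0$, solves (4.1), and has $S_\eta\ge0$. The difference $S-S|_{t=0}$ is bounded on $\{\eta\ge\eta_0\}$ for each $\eta_0>0$.*

*(iii) $S_\eta$ is bounded for $\frac12\le t\le1$, $0<\eta\le1$ and $z$ in a compact subset of $\mathbb C\setminus\{0,1\}$.*

*Proof.* The function $D$ is the hyperbolic distance from $(\eta,r)$ to $(0,e^{-\beta s/2})$ in the upper half-plane. Where $D>0$,
$$r^2(D_r^2+D_\eta^2)=1,\qquad D_s=\frac\beta2(rD_r+\eta D_\eta)=\frac\beta2\,\frac{\sinh y}{\sqrt{\sinh^2y+\eta^2/(r^2+\eta^2)}},$$
with $2y=\beta s+\log(r^2+\eta^2)$. Thus $D_{ss}\ge0$ and $|D_s|\le\beta/2$, the latter strictly if $\eta>0$. By Lemma 4.1,
$$\Phi_s=\mathcal H[\Phi]=H,\qquad H:=|\zeta|^2+2\kappa D_s+\frac{\beta^2}4=|\zeta+D_s|^2+\frac{\beta^2}4-D_s^2.\tag{4.5}$$
Formula (4.3) and $\kappa D_{ss}\ge0$ give $H_s\ge-2|\zeta+D_s|^2/(|g|+s)$. Hence
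$$(sH)_s\ge|\zeta+D_s|^2\,\frac{|g|-s}{|g|+s}+\frac{\beta^2}4-D_s^2.$$
The right side is nonnegative, and is positive wherever $H>0$. The only point with $D=0$ occurs for $\eta=0$ at $s=s_z:=-\frac2\beta\log r$. There $H$ jumps from $|\zeta-\frac\beta2|^2$ to $|\zeta+\frac\beta2|^2$, and the jump is nonnegative.

By (4.2), $s|\zeta|\le(s+s^2/4)^{1/2}$. So $\zeta$ and $\Phi$ extend continuously to $s=0$ on $\mathcal O$, with $\Phi(0,z,\eta)=\log(|1-z|^2+\eta^2)$ and $sH\to0$. When $y>0$ we have $H\ge\beta^2/4$. Consequently the derivative $H-t/s$ of the expression in (4.4) changes sign exactly once, at a point
$$s_*\le\max\{4t/\beta^2,\ -\beta^{-1}\log(r^2+\eta^2)\}.\tag{4.6}$$
The minimizer is unique and stays locally in a compact subset of $(0,\infty)$, which proves (i).

For $\eta>0$, $s_*$ is a simple root of $sH=t$. Hence $S$ is smooth, its spatial derivatives are those of $\Phi$, and $S_t=\log(\omega^2t/s_*)=\log(\omega^2H)$. As $t\to0$, $s_*\to0$ locally uniformly, which gives the initial value.

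On $\{\eta\ge\eta_0\}$, (4.6) gives $S_t\ge\log t-C$. Also $\sinh D\ge\eta$ and $|\zeta|\le\frac12\coth(D/2)$, so $S_t\le C$. Finally, $S_\eta=2\kappa D_\eta\in[0,2\kappa/r]$. This completes (ii), and gives (iii) by continuity of $\kappa$. ∎

### 4.2. Regularized determinants

Let $F(t,z,\eta)$ be the piecewise linear function of $t\in[0,1]$ with $F(j/n,z,\eta)=\mathbb EL_j(z,\eta)$.

**Lemma 4.3.** *Under Hypothesis 2.1, $|F-S|\le Cn^{-\delta/2}\eta^{-4}$ for $0\le t\le1$, $z\ne0$ and $0<\eta\le1$.*

*Proof.* Fix $\eta_0\in(0,1]$ and work on $\eta\ge\eta_0$. Write $K=K_j$, $X=X_j$ and $\langle B\rangle=a_{j+1}^TBa_{j+1}$. With $G=(X^*X+\eta^2)^{-1}$ and $\widetilde G=(XX^*+\eta^2)^{-1}$,
$$\begin{pmatrix}\eta&X\\-X^*&\eta\end{pmatrix}^{-1}=\begin{pmatrix}\eta\widetilde G&-XG\\GX^*&\eta G\end{pmatrix}.$$
The matrix being inverted has determinant $e^{nL_j}$, and the next row changes it by rank two. The determinant lemma yields
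$$e^{n(L_{j+1}-L_j)}=|1-\omega\langle KGX^*\rangle|^2+\omega^2\eta^2\langle\widetilde G\rangle\langle KGK^*\rangle.\tag{4.7}$$
Set $B_1=-zGX^*$, $B_2=\eta^2\widetilde G$ and $B_3=r^2G$. Since $K=X+z$,
$$KGX^*=I-B_1-B_2,\qquad KGK^*=I-B_1-B_1^*-B_2+B_3.$$
Thus (4.7) equals $\omega^2h$, where
$$h=\Big|\langle B_1\rangle+\frac{\beta-1}2\Big|^2+\langle B_2\rangle(\beta+\langle B_3\rangle).$$
At $t=j/n$, the values $\mathbb E\tau B_i$ are $zF_z$, $\eta F_\eta/2$ and $r^2F_\eta/(2\eta)$. So replacing $\langle\cdot\rangle$ by $\mathbb E\tau$ turns $h$ into $\mathcal H[F]$.

Treating $r\le2$ and $r>2$ separately, we find that $\|B_1\|$, $\|B_2\|$ and $\|B_3\|$ are bounded by $d_1=2/\eta_0$, $d_2=1$ and $d_3=4/\eta_0^2$. Both $h$ and $\mathcal H[F]$ are at least $c\eta_0^2$. For $r\le5$ this follows from $B_2\succeq\eta_0^2/37$. For $r>5$ it follows from the first term of (4.7) and $\|KGX^*\|\le\frac14$.

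Replacing or appending one row changes $B_i$ by rank at most four, and so changes $\tau B_i$ by at most $8d_i/n$. The Efron–Stein inequality and Lemma 2.2(i) give
$$\mathbb E|\langle B_i\rangle-\mathbb E\tau B_i|\le Cn^{-\delta/2}d_i.$$
Taking logarithms and expectations in (4.7), we conclude that the left time derivative satisfies
$$|F_t-\log(\omega^2\mathcal H[F])|\le\epsilon_n:=Cn^{-\delta/2}\eta_0^{-4}\qquad(0<t\le1).$$

We now apply a maximum principle. The function $\psi=\log((1+r^2+\eta^2)/r)$ is positive and tends to infinity as $r\to0$ or $(z,\eta)\to\infty$. The quantities $z\psi_z$, $\eta\psi_\eta$ and $r^2\psi_\eta/\eta$ are bounded. Hence, for fixed $\eta_0$,
$$\log\mathcal H[F\pm\epsilon\psi]=\log\mathcal H[F]+O(\epsilon)$$
uniformly as $\epsilon\to0$. Also $F_\eta\ge\psi_\eta/2$, and $F-S$ is bounded by Lemma 4.2(ii).

Suppose $F-S-2\epsilon_nt-\epsilon\psi$ is positive somewhere. It then attains its maximum at a point with $t>0$. At that point,
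$$F_t-S_t\ge2\epsilon_n,\qquad S_z=(F-\epsilon\psi)_z,\qquad S_\eta\ge(F-\epsilon\psi)_\eta\ge0.$$
These relations also hold if the point lies on the boundary $\eta=\eta_0$. Since $\mathcal H$ is increasing in a nonnegative $\eta$-derivative, $\mathcal H[S]\ge\mathcal H[F-\epsilon\psi]$. Therefore $F_t-S_t\le\epsilon_n+O(\epsilon)$, a contradiction for small $\epsilon$.

Letting $\epsilon\to0$ gives $F-S\le2\epsilon_n$. The same argument for $S-F-2\epsilon_nt-\epsilon\psi$, using $0\le S_\eta\le(F+\epsilon\psi)_\eta$, gives $S-F\le2\epsilon_n$. Take $\eta=\eta_0$. ∎

### 4.3. Removing the regularization

The idea is that very small singular values force the determinant to grow sharply in expectation at the next row. This cannot happen at many rows, because $\|K_j\|\le1$.

**Lemma 4.4.** *Let $U(z)=S(1,z,0)$. Under Hypothesis 2.1, $\mathbb E\int_{\mathcal D}|L_n(z,0)-U(z)|\,d^2z\to0$ for every compact $\mathcal D\subset\mathbb C$.*

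*Proof.* The function $L_j(\cdot,0)$ is an average of functions $\log|z-z'|^2$ with $|z'|\le1$. Hence, deterministically,
$$\int_{\mathcal D}L_j(z,0)^2\,d^2z\le C.\tag{4.8}$$
By uniform integrability, we may assume that $\mathcal D$ is a closed disc disjoint from $\mathbb R$. Write $[f]=\mathbb E\int_{\mathcal D}f\,d^2z$, and set
$$\eta=n^{-\delta/10},\qquad k=\lceil n\eta^{1/4}\rceil,\qquad l=\lceil\sqrt{kn}\rceil,\qquad\Lambda_j=\frac1k\sum_{i\le k}\log^+\sigma_i(X_j^{-1}).$$
Then $p^{-2}\le k\le n/2$. In the rest of the proof, $n-l\le j\le n$.

By Lemmas 4.2(iii) and 4.3,
$$|\mathbb EL_j(z,x)-S(j/n,z,0)|\le Cx\qquad(z\in\mathcal D,\ \eta\le x\le1).\tag{4.9}$$
Let $N_j$ count the singular values of $X_j$ not exceeding $\sqrt\eta$. Then
$$\frac{N_j}n\log\frac52\le L_j(z,2\sqrt\eta)-L_j(z,\sqrt\eta),$$
so $\mathbb P(N_j>k)\le C\eta^{1/4}$. When $N_j\le k$,
$$L_j(z,\eta)-L_j(z,0)\le\eta+\frac kn(\log2+2\Lambda_j).$$
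On the complementary event, use (4.8) and Cauchy–Schwarz. With (4.9) and the continuity of $S$, this gives, uniformly in $j$,
$$[L_j(\cdot,0)]\ge[U]-\frac{2k}n[\Lambda_j]-o(1).\tag{4.10}$$

Next let $j<n$, $K=K_j$ and $W=(z-K)^{-1}$. Since $a_{j+1}$ is real,
$$\frac{\det(z-K_{j+1})}{\det(z-K_j)}=a_{j+1}^TBa_{j+1},\qquad B=(1-\omega)I+\frac{\omega z}2(W+W^T).$$
We need two lower bounds for the singular values of $B$.

First, $W+W^T=W(2z-K-K^T)W^T$. The middle factor has least singular value at least $2|\operatorname{Im}z|$, and $\sigma_n(W)\ge(1+r)^{-1}$. Hence $\sigma_i(B)\ge c\,\sigma_i(W)-1$, and so
$$\log^+\sigma_i(B)\ge\log^+\sigma_i(W)-C.$$

Second, $B=WYW^T$ with
$$Y=z^2I-(1-\tfrac\omega2)z(K+K^T)+(1-\omega)KK^T.$$
Since $\|Y\|\le C$, we have $\log^-\sigma_{\lceil n/2\rceil}(B)\le C+\frac2n\log^-|\det Y|$. The integral of the right side over $\mathcal D$ is bounded, because $\det Y$ is a monic polynomial in $z$ of degree $2n$.

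Apply Lemma 2.2(ii) conditionally on $K_j$, for almost every $z$. By (4.8) and Cauchy–Schwarz, the exceptional event contributes $O(ne^{-np^2/16})=o(1)$. Therefore
$$n\,[L_{j+1}(\cdot,0)-L_j(\cdot,0)]\ge c\,[\Lambda_j]-C\log n.\tag{4.11}$$
The left sides telescope over $n-l\le j<n$ to at most $Cn$. So some such $j$ has $[\Lambda_j]\le C(n/l+\log n)=o(n/k)$. Use (4.10) at this $j$ and (4.11) at the remaining steps. Since $l\log n=o(n)$, we obtain
$$[L_n(\cdot,0)]\ge[U]-o(1).$$

Finally, by interlacing, replacing one row changes $L_n(z,\eta)$ by $O(\log n/n)$. The Efron–Stein inequality and (4.9) give $[\,|L_n(\cdot,\eta)-U|\,]\to0$. Since $L_n(z,0)\le L_n(z,\eta)$, the lemma follows. ∎

## 5. Optimal AMG theory for random matrices

Parametrize the punctured unit disc by $z=e^{-\beta s/2+i\theta}$, $s>0$. With $\zeta=\zeta(s,0,\theta)$ from Lemma 4.1, define the open set
$$\Sigma_\omega=\Big\{z:\ \big|\zeta-\tfrac\beta2\big|^2<\frac1s<\big|\zeta+\tfrac\beta2\big|^2\Big\}.$$
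On this set $\kappa>0$.

**Theorem 5.1.** *Assume Hypothesis 2.1 and fix $\omega\in(0,2)$. The empirical eigenvalue distribution of $I-M^{-1}A$ converges weakly in probability to the probability measure*
$$d\mu_\omega=\frac{1_{\Sigma_\omega}}{2\pi\beta}\left[\frac1{s^2}+\frac{s(4|\zeta|^2+\beta^2)-4+(\beta^2-1)\operatorname{Re}g}{2(|g|^2-s^2)}\right]ds\,d\theta,\qquad g=\frac1{\zeta^2-\frac14}.\tag{5.1}$$
*The density is positive almost everywhere on $\Sigma_\omega$.*

*Proof.* By Lemma 4.4, the limit is $\mu=\frac1{4\pi}\Delta U$. It is a probability measure on the closed unit disc, and $U(z)=2\int\log|z-z'|\,d\mu(z')$. We must identify it with (5.1).

*The gradient.* For $\eta>0$ and $t=1$, we have $zS_z=\frac12+\kappa rD_r-ib$ and $s_*H=1$. Use (4.5) to eliminate $\kappa rD_r$, and note that $|\eta D_\eta|\le\eta/r$. The gradient then converges locally uniformly on $\mathbb C\setminus\{0,1\}$ as $\eta\to0$. So $U$ is $C^1$ there, and
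$$v:=zU_z-\frac12=u-ib,\qquad u=\frac1\beta\Big(\frac1{s_*}-|\zeta|^2-\frac{\beta^2}4\Big).\tag{5.2}$$
Here $\zeta$ is evaluated at $s=s_*$ and $D=|\log r+\beta s_*/2|$.

*Inside $\Sigma_\omega$.* The inequalities defining $\Sigma_\omega$ say that $sH$ jumps strictly across $1$ at $s_z$. Thus $s_*=s_z$ and $D=0$. By (5.2),
$$d\mu=\frac1{2\pi}\big(du\wedge d\theta+d\log r\wedge db\big).\tag{5.3}$$
The density with respect to $ds\,d\theta$ is therefore $\frac1{2\pi}(-u_s+\frac\beta2b_\theta)$. From (4.3) and $g\zeta^2=1+g/4$,
$$\partial_s|\zeta|^2=\frac{4s|\zeta|^2-4-\operatorname{Re}g}{2(|g|^2-s^2)},\qquad b_\theta=\frac{s+\operatorname{Re}g}{|g|^2-s^2}.$$
This gives (5.1) on $\Sigma_\omega$.

For $D=0$ and $\kappa>0$, (4.2) is equivalent to
$$s=\frac1\kappa\log\left|\frac{\zeta+\frac12}{\zeta-\frac12}\right|,\qquad\theta\equiv\arg\big(|\zeta|^2-\tfrac14+ib\big)-sb\pmod{2\pi}.\tag{5.4}$$
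So the bracket in (5.1) is a real analytic function of $\zeta$ on $\{\kappa>0\}\setminus\{\frac12\}$. It is asymptotic to $s^{-2}$ as $\zeta\to\frac12$, and therefore vanishes only on a null set. Since $z$ is a smooth function of $\zeta$ and $\mu\ge0$, the density is positive almost everywhere on $\Sigma_\omega$.

*Outside $\Sigma_\omega$.* Let $z\notin\Sigma_\omega\cup\{0,1\}$. Then, with the same choice of sign,
$$1/s_*=|\zeta\pm\tfrac\beta2|^2,\qquad D=\pm(\log r+\beta s_*/2).$$
Thus $u=\pm\kappa$ and $|v+\frac\beta2|^2=1/s_*$. In both cases, (4.2) becomes
$$z=f(v),\qquad f(v)=\frac{v+\frac12}{v-\frac12}\exp\Big(-\frac1{v+\beta/2}\Big).\tag{5.5}$$
A continuous right inverse of a nonconstant holomorphic function is holomorphic. Hence $U$ is harmonic off $\overline{\Sigma_\omega}\cup\{0,1\}$.

*The boundary.* On $\partial\Sigma_\omega\setminus\{0,1\}$, continuity gives $s_*=s_z$, that is,
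$$\log|f(v)|=-\frac\beta{2|v+\beta/2|^2}.$$
This real analytic equation is nontrivial, since only its left side is harmonic. Its solutions lie in countably many $C^1$ arcs, and so does $\partial\Sigma_\omega$. As $U$ is $C^1$, Green's formula shows that discs of radius $\epsilon$ have mass $o(\epsilon)$, locally uniformly away from $0$ and $1$. Thus $\partial\Sigma_\omega\setminus\{0,1\}$ has no mass.

*The point $0$.* Green's formula gives
$$\mu\{|z|<r\}=\frac12+\frac1{2\pi}\int_0^{2\pi}u\,d\theta\qquad(0<r<1).\tag{5.6}$$
Let $z\to0$ along a sequence. If $s_*$ stays bounded, then $D\to\infty$ and $u=-\kappa\to-\frac12$. If $s_*\to\infty$, then $\zeta\to\frac12$ by (4.2), so $u\to-(1+\beta^2)/(4\beta)\le-\frac12$. Hence $\limsup_{z\to0}u\le-\frac12$, and $\mu\{0\}=0$.

*The point $1$.* The choice $w=D+\sqrt s$ shows that $\phi(s,D,0)\ge\log s-1$. Hence $U(r)\ge2\log\omega-2$ for $r>1$. An atom at $1$ would force $U(r)\to-\infty$ as $r\downarrow1$, so there is none. ∎

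The limiting two-grid factor is a radial quantile of this measure.

**Corollary 5.2 (Limiting convergence factor).** *For $\omega\in(0,2)$ and $\gamma\in(0,1)$, there is exactly one $\rho_\omega(\gamma)\in(0,1)$ with $\mu_\omega\{|z|>\rho_\omega(\gamma)\}=\gamma$. Under Hypothesis 2.1, if $n_c/n\to\gamma$, then*
$$\rho(E_{TG}(P_\sharp,R_\sharp))\to\rho_\omega(\gamma)\quad\text{in probability}.$$

*Proof.* The radial distribution function is continuous by Theorem 5.1. Suppose it is constant on an open subinterval of $(0,1)$. The corresponding annulus misses $\Sigma_\omega$, so (5.5) holds there. The mass enclosed by the annulus is then
$$\frac1{2\pi i}\oint\big(v+\tfrac12\big)\frac{dz}z=\frac1{2\pi i}\oint\left(-\frac1{v-\frac12}+\frac{v+\frac12}{(v+\frac\beta2)^2}\right)dv.$$
The residues are $-1$ and $1$, so this mass is an integer. Hence each value in $(0,1)$ is taken exactly once. Weak convergence now gives $|z_{n_c+1}|\to\rho_\omega(\gamma)$ in probability, and (3.1) applies. ∎

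For the relaxation used in [1], the support and sharp small-$\gamma$ bounds are elementary.

**Corollary 5.3 (Classical Kaczmarz relaxation).** *The support of $\mu_1$ is the closed region bounded by the curve*
$$z(y)=\exp\big(\cos y-1+i(y-\sin y)\big),\qquad-\pi\le y\le\pi.$$
*For all $\gamma\in(0,1)$, $\rho_1(\gamma)\le e^{\cos\pi\gamma-1}$. For $\gamma<\frac12$,*
$$\rho_1(\gamma)\ge e^{\cos y_\gamma-1},\qquad\text{where }y_\gamma+\sin y_\gamma=2\pi\gamma.$$
*The two bounds differ by $O(\gamma^4)$ as $\gamma\to0$. As $\gamma\to1$, $\log\rho_1(\gamma)\sim-1/(2(1-\gamma))$.*

*Proof.* Here $\beta=1$. If $\kappa>0$, (5.4) says that $1/s$ is the logarithmic mean of $|\zeta+\frac12|^2$ and $|\zeta-\frac12|^2$. It lies strictly between them, so $\Sigma_1=\{\kappa>0\}$. The logarithmic mean also lies between the geometric mean $|\zeta^2-\frac14|$ and the arithmetic mean $|\zeta|^2+\frac14$. Hence $-\frac12\le u\le0$ on $\Sigma_1$.

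For $\kappa=0$, write $b=\frac12\cot(x/2)$ with $0<x<2\pi$. Conditions (4.2) become
$$\theta\equiv x-\frac s2\cot\frac x2,\qquad s\le2(1-\cos x).$$
There is no solution for $s>4$. If $s=2(1-\cos y)$ with $0<y\le\pi$, then $x$ ranges over $[y,2\pi-y]$, and $\theta$ increases from $y-\sin y$ to $2\pi-(y-\sin y)$. Thus $\kappa>0$ exactly on the arc $|\theta|<y-\sin y$. This identifies the support.

On the boundary curve, $u=0$ and $-b\,d\log r=\frac12(1+\cos y)\,dy$. Apply Stokes' theorem to (5.3) with the form $u\,d\theta-b\,d\log r$. A circular cut near $z=1$ contributes nothing in the limit, since $u$ is bounded. For $0<y<\pi$, we get
$$\mu_1\{|z|>e^{\cos y-1}\}=\frac{y+\sin y}{2\pi}-\frac1{2\pi}\int_{|\theta|<y-\sin y}u\,d\theta\ \in\ \Big[\frac{y+\sin y}{2\pi},\frac y\pi\Big].$$
This proves both bounds; the upper one is trivial if $\rho_1(\gamma)\le e^{-2}$. Their difference is $O(\gamma^4)$ because $y_\gamma=\pi\gamma+O(\gamma^3)$.

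As $s\to\infty$, we have $\zeta\to\frac12$, and $|\zeta-\frac12|=|\zeta+\frac12|e^{-s\kappa}$ is exponentially small. Then (5.2) and (5.6) give $\mu_1\{|z|<e^{-s/2}\}\sim1/s$, which is the last claim. ∎

We now optimize the relaxation parameter for aggressive coarsening. Define
$$J(x)=\frac1{2\pi}\int_0^x\int_{-1}^1\Big(1+\frac{\nu^2y^2}3\Big)\,1_{\{y|4\nu^2-1|<12\sqrt{1-\nu^2}\}}\,d\nu\,dy,\qquad c_*=\max_{x>0}\frac{x^2}{2J(x)^{3/2}}.$$
The proof below shows that the maximum is attained at some $x_*$.

**Corollary 5.4 (Optimal over-relaxation).** *As $\gamma\to0$, for each fixed $\omega\in(0,2)$,*
$$1-\rho_\omega(\gamma)\sim\frac{\pi^2\omega}{2(2-\omega)}\gamma^2,\qquad\text{whereas}\qquad1-\inf_{0<\omega<2}\rho_\omega(\gamma)\sim c_*\gamma^{3/2}.$$
*The second rate is attained asymptotically by $\omega=2/(1+\sqrt{\gamma/J(x_*)})$.*

*Proof.* Put $s=\varepsilon^2$, $b=\nu/\varepsilon$ and $\kappa=q/\varepsilon$. The first equation of (5.4) becomes
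$$\nu^2=\varepsilon q\coth(\varepsilon q)-q^2-\varepsilon^2/4.$$
For $\varepsilon$ below an absolute constant $\varepsilon_0$, (4.2) gives $q\le2$. The equation then determines $q^2=1-\nu^2+O(\varepsilon^2)$ as an analytic function of $(\nu,\varepsilon^2)$, with $q>0$ exactly when $\nu^2<1-\varepsilon^2/4$. By Lemma 4.1, $(\nu,\varepsilon)$ are coordinates on this part of $\{\kappa>0\}$. Taylor expansion gives
$$Q:=\frac1s-|\zeta|^2=\frac{4\nu^2-1}{12}+O(\varepsilon^2),\qquad\theta=\frac{\nu\varepsilon^3}6+O(\varepsilon^5).$$
These expansions are analytic and do not involve $\beta$. Substituting $\beta u=Q-\beta^2/4$ and $\log r=-\beta\varepsilon^2/2$ in (5.3), we find
$$d\mu_\omega=\frac1{2\pi}\Big(\beta+\frac{\nu^2\varepsilon^2+O(\varepsilon^4)}{3\beta}\Big)d\nu\,d\varepsilon\quad\text{on}\quad\Big|Q-\frac{\beta^2}4\Big|<\frac{\beta q}\varepsilon.\tag{5.7}$$

Let $\Gamma(\beta,\varepsilon)=\mu_\omega\{|z|>e^{-\beta\varepsilon^2/2}\}$. For fixed $\beta$, (5.7) gives $\Gamma\sim\beta\varepsilon/\pi$ as $\varepsilon\to0$. This proves the first claim. By dominated convergence and monotonicity,
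$$\beta^{-2}\,\Gamma(\beta,\beta x)\to J(x)\quad\text{as }\beta\to0,\tag{5.8}$$
locally uniformly in $x$.

We also need a bound that is uniform in $\beta$. On $\frac14\le\nu\le\frac34$ we have $q\ge\frac12$ and $|Q_\nu|\le1$, and $Q$ has a zero $\nu_0=\frac12+O(\varepsilon^2)$. If $\beta\varepsilon\le1$, the region in (5.7) therefore contains all $\nu$ with
$$|\nu-\nu_0|<\min\Big(\frac18,\frac\beta{4\varepsilon}\Big).$$
The density there is at least $c(\beta+\varepsilon^2/\beta)$, so its $\nu$-integral is at least $c(\beta+\varepsilon)$. Integrating up to $\min(\varepsilon,\varepsilon_0,1/\beta)$ gives
$$\Gamma(\beta,\varepsilon)\ge c\min(1,\ \beta\varepsilon+\varepsilon^2)\qquad\text{for all }\beta,\varepsilon>0,\tag{5.9}$$
with an absolute constant $c$. In particular $J(x)\ge c(x+x^2)$, so $c_*$ is attained.

For small $\gamma$ and any $\beta$, define $x$ by $\Gamma(\beta,\beta x)=\gamma$. By (5.9),
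$$-\gamma^{-3/2}\log\rho_\omega(\gamma)=\frac{\beta^3x^2}{2\gamma^{3/2}}\le\frac{Cx^2}{(x+x^2)^{3/2}}.$$
The right side tends to zero as $x\to0$ or $x\to\infty$. For $x$ in a compact subset of $(0,\infty)$, (5.9) forces $\beta\to0$ as $\gamma\to0$. By (5.8), the left side is then $x^2/(2J(x)^{3/2})+o(1)$. Its supremum over $\omega$ is thus at most $c_*+o(1)$.

Conversely, take $\beta=\sqrt{\gamma/J(x_*)}$. Since $J$ is strictly increasing, (5.8) gives $x\to x_*$, and the value $c_*$ is reached in the limit. ∎

**Remark 5.5 (Scope).** Corollaries 5.3 and 5.4 concern the limit $n\to\infty$ taken first, so they make no claim for $n_c=o(n)$. The condition $p\ge n^{\delta-1/2}$ is needed to apply Lemma 2.2(ii) in Lemma 4.4; Lemma 4.3 needs only $np\ge n^\delta$. Discrete entry laws, and non-centered entries at fixed density, are not covered.

## 6. Numerical example

Table 1 evaluates the bounds of Corollary 5.3 at four coarsening ratios. The entries are rounded outward and are not simulation results.

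| $\gamma$ | lower bound for $\rho_1(\gamma)$ | upper bound for $\rho_1(\gamma)$ |
|---|---|---|
| 1/32 | 0.9951 | 0.9952 |
| 1/16 | 0.9808 | 0.9810 |
| 1/8 | 0.9248 | 0.9268 |
| 1/4 | 0.7215 | 0.7462 |

*Table 1. Limiting two-grid convergence factors for classical Kaczmarz relaxation.*

Approximate quadrature of $J$ gives $x_*\approx3.5$ and $c_*\approx3.74$. The parameter of Corollary 5.4 is then $\omega\approx2/(1+0.84\sqrt\gamma)$.

The experiment in [1, §6.2] has $n=1024$ and $p=0.02$, slightly below $n^{-1/2}\approx0.031$. Our results are asymptotic and give no error bound for that particular matrix.

## 7. Conclusion

For the random matrices of Hypothesis 2.1, the eigenvalues of the Kaczmarz propagator have an explicit limiting distribution. The convergence factor of the optimal transfer operators therefore depends, in the limit, only on the coarsening ratio and the relaxation parameter. With a small coarse space, the limiting factor corresponds to order $\gamma^{-2}$ cycles per digit of accuracy for any fixed $\omega$. Tuned over-relaxation reduces this to order $\gamma^{-3/2}$, and no choice of $\omega$ does better. Extending the law to sparser matrices and to discrete entries remains open.
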